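# Estimating the Purity of a Mixture of Causal Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

An intervention aimed at one variable may also hit others, in unrecorded combinations that differ from sample to sample. We ask how many samples are needed to estimate the *purity* of such an experiment: the fraction of samples that received the intended intervention and nothing else.

We answer this, model by model, for sparse and stable linear Structural Equation Models (SEMs) with Gaussian noise. Let $\rho_i$ be the largest factor by which a hit at node $i$ multiplies the variance of a linear statistic, rounded up to $2$ if it is smaller. If $k$ solves $\sum_i k^{-1-\rho_i}=1$, the sample complexity is $\exp(k^{1+o(1)})$. Mean shifts on $n$ nodes therefore cost $\exp(n^{1/3+o(1)})$ samples, whatever their fixed size, while interventions that cut edges or inflate variances realize every exponent in $(0,1/3]$. The result extends to unknown interventional mechanisms. Sparsity cannot be dropped, since a single hub can make the problem polynomial.

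## 1 Introduction

Gene editing and other perturbation technologies have off-target effects, so their output is a mixture of interventional distributions. Kumar, Shiragur and Uhler [1] showed that, in a linear Gaussian SEM, such a mixture can be disentangled from polynomially many samples. They assume that each sample is hit at no more than one node and that the number of components is fixed.

Off-target hits can occur together with the intended hit and with one another, and they may be strongly dependent. The mixture then has up to $2^n$ components. Before analyzing it, an experimenter would want to know one number: what fraction of the samples received exactly the intended treatment? The hit rates of individual nodes do not determine this number. If each of $n$ nodes is hit with probability $1/n$, the hits may be concentrated in a few samples or spread over all of them.

**Our contributions.** First, we prove matching upper and lower bounds on the exponent of the sample complexity of purity estimation (Theorem 4.1). The answer depends on the model only through the top eigenvalues of $S_\emptyset^{-1}S_{\{i\}}$, where $S_\emptyset$ and $S_{\{i\}}$ are the covariance matrices before and after an atomic intervention. Below the threshold, one cannot tell a 99% pure experiment from a 1% pure one. Second, we obtain the same exponent when the interventional mechanisms are unknown (Theorem 4.2). Finally, we exhibit two graphs with identical local mechanisms, one of which needs polynomially many samples and the other $\exp(n^{0.276\ldots})$ (§6).

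## 2 Prior Work

**Mixtures of Interventions.** Kumar and Sinha [2] study identifiability of mixtures of interventions on a known discrete network. The guarantee of [1] rests on learning a fixed number of Gaussians [4, 5] and does not apply to exponentially many components. Choo, Shiragur and Uhler [3] design experiments for causal discovery under random off-target sets. Suhr, Kaltenpoth and Vreeken [6] treat anomalies as latent interventions and prove generic identifiability. None of these works gives the sample complexity of recovering a weight under arbitrary co-occurrence.

**Population Recovery.** The set of hit nodes is a binary string observed through a noisy channel, so our question is a form of population recovery [7]. Consider fixed accuracy and unrestricted support. Under erasures, estimating the probability of one string takes a dimension-free number of samples [8, 9]. Under bit flips it takes $\exp(\Theta(n^{1/3}))$, as shown by Polyanskiy, Suresh and Wu [9] and by De, O'Donnell and Servedio [10]. O'Donnell and Sharma [11] extend that upper bound to a Z-channel followed by bit flips.

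These are the closest results. For interventions that change only the noise, thresholding the residuals and applying [9, 10] gives $\exp(O(n^{1/3}))$. We show that the exponent $1/3$ is optimal exactly when the variance is at most doubled, and we find the optimal exponent otherwise. To our knowledge, exponents strictly between $0$ and $1/3$ were not known for any fixed memoryless channel. Interventions that change edges give a channel with memory, since the evidence for one hit depends on the hits upstream. The results above do not cover this case.

**Techniques.** Combining a low-degree polynomial with a test that rejects distant strings goes back to Lovett and Zhang [12] and De, Saks and Tang [13]. Approximating OR by Chebyshev polynomials is due to Nisan and Szegedy [14]. Our lower bound combines the dual polynomial of Špalek [15] and Bun and Thaler [16] with Le Cam's method, which is also used in [9]. A transition at variance ratio $2$ is known in sparse mixture detection [17]. The locality argument in Lemma 5.1 follows Demko, Moss and Smith [18].

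## 3 Notation and Preliminaries

**Linear-SEM with additive Gaussian noise.** Let $\mathcal G$ be a DAG on $[n]$, numbered in topological order. The reference mechanism of node $i$ is
$$X_i\mid X_1,\dots,X_{i-1}\sim\mathcal N(\mu_i+a_i^\top X,\ \sigma_i),$$
where $a_i$ is supported on the parents $\mathrm{pa}(i)$. Distances are measured in the moral graph, which joins any two members of a family $F_i=\{i\}\cup\mathrm{pa}(i)$. Let $B_i$ be the ball of radius one around $i$.

**Interventions.** Each node $i$ in a nonempty set $J$ of *exposed* nodes has a second mechanism $(\mu_i',a_i',\sigma_i')$, with $a_i'$ also supported on $\mathrm{pa}(i)$. As in [1], the intervention is a *shift* if only $\mu_i$ changes, and *stochastic* if $a_i'=0$. Hitting the nodes of $T\subseteq J$ gives the law $P_T=\mathcal N(m_T,S_T)$, with density $p_T$ and expectation $\mathbb E_T$. If $L_i(x_{F_i})$ is the ratio of the new conditional density of $X_i$ to the old one, then
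$$p_T=p_\emptyset\prod_{i\in T}L_i .$$

**Variance inflation.** Define
$$\rho_i=\max\{2,\ \lambda_{\max}(S_\emptyset^{-1}S_{\{i\}})\}.$$
Put $s=\sigma_i'/\sigma_i$ and $b^2=(a_i-a_i')^\top S_\emptyset(a_i-a_i')/\sigma_i$. We show in §A.1 that
$$\rho_i=\max\Big\{2,\ \tfrac12\Big(1+s+b^2+\sqrt{(1+s+b^2)^2-4s}\Big)\Big\}.\tag{1}$$

## 4 Problem Formulation and Main Results

### 4.1 Estimating Purity

**Definition 4.1 (Pool and Purity).** A *pool* is a mixture $P_\pi=\sum_{T\subseteq J}\pi_TP_T$, where $\pi$ is an arbitrary unknown distribution on subsets of $J$. Its *purity* is $\pi_\emptyset$. For a known model, $N^*(\epsilon)$ is the least number of i.i.d. samples from which $\pi_\emptyset$ can be estimated within $\epsilon$, with probability at least $2/3$, for every $\pi$.

Here the intended intervention is absorbed into the reference model. To estimate $\pi_{T^*}$, exchange the two mechanisms at each node of $T^*$. Both of the following assumptions are invariant under this exchange. They involve a constant $K\ge2$.

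**Assumption 4.1 (Sparse and Stable).** Every node has at most $K$ neighbors in $\mathcal G$. All intercepts and edge weights lie in $[-K,K]$, and all noise variances lie in $[1/K,K]$. For every $T\subseteq J$, we have $\|m_T\|_\infty\le K$ and $K^{-1}I\preceq S_T\preceq KI$.

After enlarging $K$, the last condition follows from the others if $\mathcal G$ has bounded depth. It also follows if the absolute row and column sums of the weight matrices, for all $T$, are at most a constant below $1$.

**Assumption 4.2 (No Cancellation).** For $i\in J$, let $J_i$ consist of $i$ and its exposed children. For every nonzero $e\in\{-1,0,1\}^{J_i}$, the affine function $\sum_{j\in J_i}e_j\,\partial_{x_i}\log L_j$ has a coefficient, possibly the constant term, of absolute value at least $1/K$.

**Remark.** For $e$ supported on $\{i\}$, this is a quantitative form of the Effective Intervention assumption of [1]. Otherwise, let $j$ be the last child with $e_j\ne0$. The coefficient of $x_j$ is then $\pm([a_j']_i/\sigma_j'-[a_j]_i/\sigma_j)$. So the assumption holds for all effective stochastic interventions when the edge weights are bounded away from zero. For generic soft interventions it holds with some $K$.

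**Theorem 4.1 (Sample Complexity of Purity).** *Fix $K$, $\epsilon\in(0,1/2)$ and $\eta>0$. For a model satisfying Assumptions 4.1 and 4.2, let $k\ge1$ solve*
$$\sum_{i\in J}k^{-1-\rho_i}=1.\tag{2}$$
*If $k\ge k_0(K,\epsilon,\eta)$, then*
$$\exp(k^{1-\eta})\le N^*(\epsilon)\le\exp(k^{1+\eta}).$$
*The lower bound needs only Assumption 4.1. It also holds for deciding whether $\pi_\emptyset\ge1-\epsilon$ or $\pi_\emptyset\le\epsilon$.*

In particular, if all $n$ nodes are exposed and $\rho_i=\rho$, then $\log N^*=n^{1/(1+\rho)+o(1)}$.

**Corollary 4.1.1 (All Mixing Weights).** *Let $k(T^*)$ solve (2) for the model exchanged on $T^*$. Estimating all the weights $\pi_T$ simultaneously within $\epsilon$ has sample complexity $\exp\big((\max_{T^*}k(T^*))^{1+o(1)}\big)$.*

### 4.2 Unknown Interventions

**Theorem 4.2 (Unknown Mechanisms).** *Let $\mathfrak M$ be any nonempty family of models satisfying Assumptions 4.1 and 4.2, with the same $K$, graph, exposed set and reference mechanisms. Let $\bar k$ be the supremum of $k$ over $\mathfrak M$. For estimators that know only $\mathfrak M$, the worst-case sample complexity satisfies the bounds of Theorem 4.1 with $\bar k$ in place of $k$.*

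## 5 Proof Sketch of Theorem 4.1

Equation (2) has a simple reading. With about $e^k$ samples we can afford a polynomial of degree about $k$ in the hit indicators, and such a polynomial separates zero hits from up to $k^2$ hits. Samples with more hits must be rejected by a test with error $e^{-k}$. This is possible if each hit raises an alarm with probability $1/k$ and there are at most $k$ false alarms. An alarm of power $1/k$ at node $i$ has false alarm rate $k^{-\rho_i}$, which gives $\sum_ik^{-\rho_i}=k$.

We now state the lemmas that make this precise. Their proofs are in Appendix A. Throughout, $c$ and $C$ are positive constants that depend only on $K,\epsilon,\eta$, and $k$ is large in terms of these. Since $\rho_i\le K^2$, we have $|J|\le k^C$.

**Lemma 5.1 (Locality).** *Let $\delta_r=K(1-K^{-2})^r$.*

*(a) If $T$ and $T'$ agree within distance $r$ of $i$, the covariance matrices of $X_{F_i}$ under $P_T$ and $P_{T'}$ differ by at most $2\delta_r$ in operator norm.*

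*(b) For each $p>1$ there is $r_p\ge2$, depending only on $p$ and $K$, with the following property. If the nodes of $I$ are at pairwise distance greater than $r_p$, then for all $T$ and all $f_i\ge0$,*
$$\mathbb E_T\prod_{i\in I}f_i(X_{B_i})\le\prod_{i\in I}\big(\mathbb E_Tf_i(X_{B_i})^p\big)^{1/p}.$$

An upstream hit can shrink the variance of a node's parents and so silence its alarm. We therefore count only some of the hits. Given $r$, call $i\in T$ a *leader* if no $j\in T$ with $j<i$ lies within distance $r$ of $i$. Let $W(T)$ be the number of leaders. It vanishes only for $T=\emptyset$.

**Lemma 5.2 (Filter).** *Suppose $\sum_ik^{-1-\rho_i}\le1$. There are $r\le C$ and $H\subseteq\mathbb R^n$ such that $P_\emptyset(H)\ge1-\epsilon/4$, and $P_T(H)\le\exp(-k^{1+3\eta}/12)$ whenever $W(T)\ge k^{2+4\eta}$.*

The polynomial and the filter must be evaluated on the same sample. The next lemma allows this: it reads hit indicators while leaving the law of the sample almost intact.

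**Lemma 5.3 (Probe).** *There is $\kappa>0$, depending only on $K$, with the following property. For every $R\subseteq J$ and $\Lambda\ge1$, there is a linear operator $\Pi_R$ on $L^1(\mathbb R^n)$ of norm at most $\Lambda$ such that, for all $T$,*
$$\big\|\Pi_Rp_T-\mathbf 1\{R\subseteq T\}\,p_T\big\|_1\le C^{|R|}\Lambda^{-\kappa}.$$

Together with a Chebyshev polynomial in $W$, these give the estimator.

**Lemma 5.4 (Estimator).** *Suppose $\sum_ik^{-1-\rho_i}\le1$. There is a function $g$ with $\|g\|_\infty\le\exp(k^{1+3\eta})$ and $|\mathbb E_Tg-\mathbf 1\{T=\emptyset\}|\le\epsilon/2$ for all $T$.*

For the lower bound, we hit nodes independently at a random rate and continue the resulting density to complex rates.

**Lemma 5.5 (Indistinguishable Pools).** *Under Assumption 4.1 and (2), there are two pools, with purities at least $1-\epsilon$ and at most $\epsilon$, whose $L^1$ distance is at most $\exp(-ck^{1-2\eta/3})$.*

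*Proof of Theorem 4.1 and Corollary 4.1.1.* By Hoeffding's inequality, the average of $g$ over $C\|g\|_\infty^2$ samples is within $\epsilon$ of $\pi_\emptyset$ with probability at least $2/3$. Since $\eta$ is arbitrary, the upper bound follows.

Distinguishing the pools of Lemma 5.5 needs $\exp(ck^{1-2\eta/3})/3$ samples, because total variation is subadditive over independent samples. Applying that lemma with a constant smaller than $1/2-\epsilon$ in place of $\epsilon$ gives the lower bound for estimation.

For the corollary, apply Lemma 5.4 to every exchanged model with $k=\max_{T^*}k(T^*)$. A union bound over the $2^{|J|}$ sets multiplies the sample size by $O(|J|)$. The lower bound comes from the worst $T^*$. ∎

## 6 Examples

**Noise interventions on any DAG.** Suppose no intervention changes an edge weight. Passing to standardized residuals is invertible and makes the graph empty, so the original graph needs no sparsity or stability. If every hit turns the residual $\mathcal N(0,1)$ into a fixed $\mathcal N(\gamma,s)\ne\mathcal N(0,1)$, then
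$$\log N^*=n^{1/(1+\max\{2,s\})+o(1)}.$$
The shift $\gamma$ does not affect the exponent.

**Stochastic interventions on a chain.** Let $X_1=U_1$ and $X_i=aX_{i-1}+U_i$, with standard normal $U_i$ and $0<|a|<1$. A hit at $i\ge2$ sets $X_i=U_i$. In (1) we have $s=1$ and $b^2\to a^2/(1-a^2)$ along the chain. The exponent is $1/3$ for $a^2\le1/3$ and decreases to zero as $|a|\to1$. At $a=0.9$ it is about $0.141$.

**Do interventions.** A node set to a constant reveals the hit almost surely. We put $g=0$ on such samples and remove the node from $J$, which amounts to taking $\rho_i=\infty$ in (2).

**A hub.** Take standard normal, unexposed roots. Give each exposed node one root as its parent, with weight $1$ and unit noise, and let a hit cut that edge. Then $\rho_i=(3+\sqrt5)/2$. If all the parents are distinct, the exponent is $2/(5+\sqrt5)=0.276\ldots$.

**Proposition 6.1.** *If instead all exposed nodes share the parent $X_1$, then $N^*(\epsilon)=O_\epsilon(n^5)$.*

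*Proof.* Keep the samples with $X_1\ge t=\sqrt{8\log(2n/\epsilon)}$. This event is independent of $T$ and has probability $\Omega_\epsilon(n^{-5})$. On it, declare $i$ hit when $X_i<X_1/2$. Each decision errs with probability at most $e^{-t^2/8}=\epsilon/(2n)$, so all of $T$ is read correctly with probability at least $1-\epsilon/2$. Hence $O(\epsilon^{-2})$ retained samples suffice. ∎

## 7 Conclusion

When off-target hits can co-occur, measuring the purity of an experiment on a sparse, stable SEM takes a stretched-exponential number of samples. The exponent is set by the variance inflation of the atomic interventions through equation (2). It interpolates between the known behaviors of lossy and noisy population recovery.

## 8 Limitations and Future Work

We assume that the graph and the reference mechanisms are known, and that each exposed node has one alternative mechanism. The lower bound holds without such knowledge, but we have not proved the upper bound without it. Our results concern sample complexity at fixed accuracy, up to a factor $k^{o(1)}$ in the exponent. Proposition 6.1 shows that graphs with hubs obey a different law, which remains to be found.

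## References

[1] A. Kumar, K. Shiragur, C. Uhler. Learning mixtures of unknown causal interventions. arXiv:2411.00213, 2024.

[2] A. Kumar, G. Sinha. Disentangling mixtures of unknown causal interventions. UAI, 2021.

[3] D. Choo, K. Shiragur, C. Uhler. Causal discovery under off-target interventions. arXiv:2402.08229, 2024.

[4] M. Belkin, K. Sinha. Polynomial learning of distribution families. FOCS, 2010.

[5] A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS, 2010.

[6] H. Suhr, D. Kaltenpoth, J. Vreeken. Root cause analysis of measurement and mechanistic anomalies. arXiv:2601.23026, 2026.

[7] Z. Dvir, A. Rao, A. Wigderson, A. Yehudayoff. Restriction access. ITCS, 2012.

[8] A. Moitra, M. Saks. A polynomial time algorithm for lossy population recovery. FOCS, 2013.

[9] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT, 2017.

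[10] A. De, R. O'Donnell, R. Servedio. Sharp bounds for population recovery. arXiv:1703.01474, 2017.

[11] R. O'Donnell, S. Sharma. SPAM tolerance for Pauli error estimation. arXiv:2510.00230, 2025.

[12] S. Lovett, J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. STOC, 2015.

[13] A. De, M. Saks, S. Tang. Noisy population recovery in polynomial time. FOCS, 2016.

[14] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. Computational Complexity, 1994.

[15] R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

[16] M. Bun, J. Thaler. Dual lower bounds for approximate degree and Markov–Bernstein inequalities. Information and Computation, 2015.

[17] T. T. Cai, X. J. Jeng, J. Jin. Optimal detection of heterogeneous and heteroscedastic mixtures. JRSS B, 2011.

[18] S. Demko, W. Moss, P. Smith. Decay rates for inverses of band matrices. Mathematics of Computation, 1984.

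[19] W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. Advances in Mathematics, 2015.

[20] A. Kalai, A. Moitra, G. Valiant. Efficiently learning mixtures of two Gaussians. STOC, 2010.

[21] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters, 2001.

[22] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

## A Missing Proofs

### A.1 Standard Facts and the Form of a Single Hit

We use four published results.

**(F1)** [19, Theorem 1]. Let $(Y_1,\dots,Y_m)$ be jointly Gaussian vectors with covariance $\Sigma$, and let $\Sigma^{\rm d}$ be its block diagonal. If $\Sigma\preceq p\,\Sigma^{\rm d}$, then $\mathbb E\prod f_i(Y_i)\le\prod(\mathbb Ef_i(Y_i)^p)^{1/p}$ for all $f_i\ge0$.

**(F2)** [20]. A nontrivial combination of $t$ univariate Gaussian densities with distinct variances has at most $2t-2$ zeros.

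By perturbing the variances, a combination of any $t$ distinct Gaussian densities changes sign at most $2t-2$ times. Distinct Gaussian densities are linearly independent, so a nontrivial combination has positive integral against a polynomial of degree at most $2t-2$ with the same signs. Thus *the vectors of moments of orders $0,\dots,2t-2$ of $t$ distinct Gaussians are linearly independent.*

**(F3)** [21]. A nonzero polynomial $Q$ of degree at most $d$ in a nondegenerate Gaussian vector satisfies $\mathbb P(|Q|\le u\|Q\|_{L^2})=O(d\,u^{1/d})$.

**(F4)** (Łojasiewicz inequality [22]). Let $f,h$ be continuous semialgebraic functions on a compact semialgebraic set, with $h=0$ wherever $f=0$. Then $|h|^q\le A|f|$ for some constants $q\ge1$ and $A$.

By Assumption 4.1, the law under any $P_T$ of a bounded number of coordinates lies in a compact family of nondegenerate Gaussians. So for a polynomial of bounded degree in those coordinates, the $L^1(P_T)$ and $L^2(P_T)$ norms are comparable to the largest coefficient.

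Let $U_i=(X_i-\mu_i-a_i^\top X)/\sqrt{\sigma_i}$. Given the earlier nodes, $U_i$ is $\mathcal N(0,1)$ if $i$ is not hit, and $\mathcal N(\gamma+u^\top X_{\mathrm{pa}(i)},s)$ if it is. The parameter $\theta_i=(\gamma,u,s)$ is bounded, and $s\ge K^{-2}$. Under Assumption 4.2 we also have $|\theta_i-(0,0,1)|\ge c$. For each number of parents, these conditions define a compact semialgebraic set $\Theta$.

Let $Z_i$ be $u^\top X_{\mathrm{pa}(i)}$ standardized under $P_\emptyset$. Its variance before standardization is $b^2$, and we omit $Z_i$ if $b=0$. The vector $(U_1,\dots,U_n)$ is standard normal under $P_\emptyset$. Under $P_{\{i\}}$ its law changes only in the plane of $(Z_i,U_i)$, where the covariance becomes
$$\begin{pmatrix}1&b\\ b&b^2+s\end{pmatrix}.$$
This gives (1) and two further facts.

**(G1)** If $\rho_i>2$, some affine function $Y_i$ of $X_{F_i}$ is standard normal under $P_\emptyset$ and has variance $\rho_i$ under $P_{\{i\}}$.

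**(G2)** If $\rho_i+\eta\le\beta\le C$ and $\alpha=\beta/(\beta-1)$, then $\mathbb E_\emptyset L_i^\alpha\le C$.

For (G2), note that $L_i$ is the ratio of a Gaussian density with bounded mean and covariance $\Sigma\succeq cI$ to the standard density, in dimension at most two. The integral is bounded because $\alpha\Sigma^{-1}-(\alpha-1)I\succeq(\alpha/\rho_i-\alpha/\beta)I\succeq cI$.

### A.2 Proof of Lemma 5.1

The precision matrix $S_T^{-1}$ is a sum of one term per node $j$. That term is supported on $F_j\times F_j$ and depends only on whether $j\in T$. Put
$$S_T^{(r)}=K^{-1}\sum_{t<r}(I-S_T^{-1}/K)^t.$$
Then $S_T-S_T^{(r)}=(I-S_T^{-1}/K)^rS_T$ has norm at most $\delta_r$.

Expand the powers as sums over walks. The entry $(l,l')$ of $S_T^{(r)}$ vanishes if $l$ and $l'$ are at distance at least $r$, and it depends only on the part of $T$ within distance $r-1$ of $l$. This proves (a).

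For (b), suppose the distances in $I$ exceed $r+1$, and let $\Sigma$ be the covariance of $(X_{B_i})_{i\in I}$. The corresponding submatrix of $S_T^{(r)}$ is block diagonal, so $\|\Sigma-\Sigma^{\rm d}\|\le2\delta_r$. Since $\Sigma^{\rm d}\succeq I/K$, we get $\Sigma\preceq(1+2K\delta_r)\Sigma^{\rm d}$. Take $r$ large and apply (F1). ∎

We record a consequence. Let $I$ be as in (b) with $p=2$, let $0\le f_i\le1$, and put $\nu=\sum_{i\in I}\mathbb E_Tf_i$. Then $\mathbb E_Te^{-\sum f_i}\le\exp(-(1-e^{-2})\nu/2)$, so
$$P_T\Big(\sum_{i\in I}f_i(X_{B_i})\le\nu/4\Big)\le e^{-\nu/6}.\tag{3}$$

### A.3 Proof of Lemma 5.2

Put $w=k^{2+4\eta}$. Choose $r\ge r_2$ such that $\rho-2K\delta_r\ge\rho/(1+\eta/2)$ for all $\rho\ge2$. Leaders are at pairwise distance greater than $r$, so (3) applies to them. We take $H=H^+\cap H^-$, where the two sets handle two kinds of nodes.

*Nodes with $\rho_i>2$.* Say that $i$ raises an alarm if $Y_i>\sqrt{2\rho_i\log k}$. Let $H^+$ be the event of at most $8k/\epsilon$ alarms. Under $P_\emptyset$ the expected number of alarms is at most $\sum_ik^{-\rho_i}\le k$, so $P_\emptyset(H^+)\ge1-\epsilon/8$.

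Let $i$ be a leader of $T$. The law of $X_{F_i}$ is the same under $P_T$ and $P_{T\cap[i]}$, and $T\cap[i]$ agrees with $\{i\}$ within distance $r$ of $i$. The coefficient vector of $Y_i$ has squared norm at most $K$. Lemma 5.1(a) therefore gives $\operatorname{Var}_TY_i\ge\rho_i/(1+\eta/2)$. Also $|\mathbb E_TY_i|\le C$. So $i$ raises an alarm with probability at least
$$\mathbb P\big(\mathcal N(0,1)>\sqrt{(2+\eta)\log k}+C\big)\ge k^{-1-\eta}.$$
If at least $w/2$ leaders are of this kind, then (3) applies with $\nu\ge k^{1+3\eta}/2$ and gives $P_T(H^+)\le\exp(-k^{1+3\eta}/12)$.

*Nodes with $\rho_i=2$.* There are at most $k^3$ of these. Define
$$\xi_i=\mathbf 1\{L_i>1\}-P_\emptyset(L_i>1\mid X_{\mathrm{pa}(i)}),\qquad H^-=\Big\{\sum_{i:\rho_i=2}\xi_i\le k^2\Big\}.$$
Under $P_T$, the conditional mean of $\xi_i$ given the earlier nodes is $\mathbf 1\{i\in T\}\,t_i(X_{\mathrm{pa}(i)})$. Here $t_i\in[0,1]$ is the total variation distance between the two mechanisms. By compactness of $\Theta$ and of the family of laws of $X_{\mathrm{pa}(i)}$, there is a constant $c_0>0$ with $\mathbb E_Tt_i\ge c_0$ for all $T$.

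By Azuma's inequality, $P_\emptyset(H^-)\ge1-e^{-2k}\ge1-\epsilon/8$. Suppose at least $w/2$ leaders are of this kind. By (3), the conditional means sum to at least $c_0w/8$, except with probability $e^{-c_0w/12}$. In that case $H^-$ forces the martingale part of $\sum\xi_i$ below $-c_0w/16$. Azuma's inequality bounds the probability of this by $\exp(-cw^2/k^3)=\exp(-ck^{1+8\eta})$. For large $k$, these two error probabilities sum to at most $\exp(-k^{1+3\eta}/12)$.

If $W(T)\ge w$, one of the two kinds contains at least $w/2$ leaders. ∎

### A.4 Proof of Lemma 5.3

*Step 1: one node.* Fix $i\in J$. Under $P_T$, the conditional density of $X_i$ given all other nodes is a Gaussian $f_\tau(y\mid z)$. It depends only on $\tau=T\cap J_i$ and $z=x_{B_i\setminus\{i\}}$. Its variance is a constant in $[1/K,K]$, and its mean is affine in $z$ with bounded coefficients. Moreover,
$$\partial_y\log f_\tau-\partial_y\log f_{\tau'}=\sum_{j\in J_i}\big(\mathbf 1\{j\in\tau\}-\mathbf 1\{j\in\tau'\}\big)\,\partial_{x_i}\log L_j .$$
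By Assumption 4.2, the $t=2^{|J_i|}$ densities $f_\tau(\cdot\mid z)$ are therefore distinct for almost every $z$.

Let $\zeta_\tau(z)=\int e^{-y^2/2}f_\tau\,dy$, so that $\zeta_\tau\ge ce^{-C|z|^2}$. Let $V(z)$ be the matrix whose row $\tau$ lists the moments of orders $0,\dots,2t-2$ of the Gaussian density $e^{-y^2/2}f_\tau/\zeta_\tau$. Its entries are polynomials in $z$ with bounded degrees and coefficients.

By (F2), $\Delta(z)=\det VV^\top\ge0$ is a nonzero polynomial. The bounds above and the separation in Assumption 4.2 are closed conditions, so the parameters of $(f_\tau)_\tau$ range over a compact set on which $\Delta\not\equiv0$. Hence $\Delta$ has a coefficient of absolute value at least $c$.

Where $\Delta(z)>0$, define
$$\psi_\tau(y\mid z)=\zeta_\tau^{-1}e^{-y^2/2}\sum_{l=0}^{2t-2}\big[V^\top(VV^\top)^{-1}\big]_{l,\tau}\,y^l .$$
Then $\int\psi_\tau f_{\tau'}\,dy=\mathbf 1\{\tau=\tau'\}$. By Cramer's rule,
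$$\sum_\tau\|\psi_\tau(\cdot\mid z)\|_\infty\le\Lambda_i(z):=Ce^{C|z|^2}/\Delta(z).$$
The operator $\phi\mapsto\sum_{\tau\ni i}\big(\int\psi_\tau\phi\big)f_\tau$ on $L^1(\mathbb R)$ thus has norm at most $\Lambda_i(z)$, and it maps $f_\tau$ to $\mathbf 1\{i\in\tau\}f_\tau$. By (F3) and Cauchy–Schwarz, there is a constant $\kappa\in(0,1]$ with $\mathbb E_T\Lambda_i^{2\kappa}\le C$ for all $T$.

*Step 2: separated sets.* Suppose the nodes of $R$ are at pairwise distance greater than $r_2$. Each $z_i=x_{B_i\setminus\{i\}}$ is then part of $x_{R^c}$, and
$$p_T(x)=p_T(x_{R^c})\prod_{i\in R}f_{T\cap J_i}(x_i\mid z_i).$$
Define $\Pi_R$ separately for each value of $x_{R^c}$. If $\prod_{i\in R}\Lambda_i(z_i)\le\Lambda$, apply the operator of Step 1 in every coordinate of $R$. Otherwise return zero.

This operator has norm at most $\Lambda$, and it acts exactly as required on the first event. By Markov's inequality and Lemma 5.1(b), its error is at most
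$$P_T\Big(\prod_{i\in R}\Lambda_i>\Lambda\Big)\le\Lambda^{-\kappa}\prod_{i\in R}\big(\mathbb E_T\Lambda_i^{2\kappa}\big)^{1/2}\le C^{|R|}\Lambda^{-\kappa}.$$

*Step 3: general sets.* Bounded degree lets us color $R$ with a bounded number of separated classes. Suppose the lemma holds, with constants $C\ge1$ and $\kappa\le1$, for disjoint nonempty sets $R_1$ and $R_2$. Apply $\Pi_{R_1}$ with norm bound $\Lambda^{1/2}$, and then $\Pi_{R_2}$ with norm bound $\Lambda^{\kappa/4}$. The composition has norm at most $\Lambda$ and error at most
$$\Lambda^{\kappa/4}C^{|R_1|}\Lambda^{-\kappa/2}+C^{|R_2|}\Lambda^{-\kappa^2/4}\le(2C)^{|R_1|+|R_2|}\Lambda^{-\kappa^2/4}.$$
A bounded number of such compositions proves the lemma. For $R=\emptyset$, use the identity. ∎

### A.5 Proof of Lemma 5.4

Take $r$ and $H$ from Lemma 5.2. Put $w=k^{2+4\eta}$ and $D=\lceil\sqrt w\log(8/\epsilon)\rceil$. With $\mathrm{Ch}_D$ the Chebyshev polynomial of degree $D$, let
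$$q(y)=\mathrm{Ch}_D\Big(\frac{w+1-2y}{w-1}\Big)\Big/\mathrm{Ch}_D\Big(\frac{w+1}{w-1}\Big).$$
The denominator is at least $\frac12e^{2D/\sqrt w}$. So $q(0)=1$ and $|q|\le\epsilon/4$ on $[1,w]$.

In terms of the indicators $T_i=\mathbf 1\{i\in T\}$,
$$W(T)=\sum_{i\in J}T_i\prod_{j\in J:\ j<i,\ \mathrm{dist}(i,j)\le r}(1-T_j).$$
This polynomial has bounded degree, and its coefficients have absolute sum at most $C|J|$. That sum is submultiplicative, and for $\mathrm{Ch}_D$ it is at most $3^D$. Hence
$$q(W(T))=\sum_{|R|\le CD}\hat q_R\mathbf 1\{R\subseteq T\},\qquad \Gamma:=\sum_R|\hat q_R|\le\exp(Ck^{1+2\eta}\log k).$$

Define $g=\sum_R\hat q_R\,\Pi_R^*\mathbf 1_H$, where $\Pi_R^*$ is the adjoint of $\Pi_R$. By Lemma 5.3, $\|g\|_\infty\le\Gamma\Lambda$ and
$$\big|\mathbb E_Tg-q(W(T))\,P_T(H)\big|\le\Gamma C^{D}\Lambda^{-\kappa}.$$
We make the right side at most $\epsilon/4$ with $\log\Lambda\le Ck^{1+2\eta}\log k$. This gives the bound on $\|g\|_\infty$.

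It remains to check that $q(W(T))P_T(H)$ is within $\epsilon/4$ of $\mathbf 1\{T=\emptyset\}$. For $T=\emptyset$ this is the first claim of Lemma 5.2. For $1\le W(T)\le w$ it is the bound on $q$. For $W(T)>w$ the absolute value is at most $\Gamma\exp(-k^{1+3\eta}/12)\le\epsilon/4$. ∎

### A.6 Proof of Lemma 5.5

*Choosing the nodes.* Group the terms of (2) by the value of $\rho_i$, in intervals of length $\eta$. For some $\beta\in\{2+\eta,2+2\eta,\dots\}$ with $\beta\le C$, the nodes with $\beta-2\eta<\rho_i\le\beta-\eta$ contribute at least $c$. So there are at least $ck^{1+\beta-2\eta}$ of them. Put $\alpha=\beta/(\beta-1)\in(1,2)$. A constant fraction of these nodes form a set $I$ with pairwise distances greater than $r_\alpha$. Let $M=|I|$.

*Complex hit rates.* For $z\in\mathbb C$, let
$$Q_z=p_\emptyset\prod_{i\in I}\big(1+z(L_i-1)\big).$$
For $z\in[0,1]$, this is the pool in which the nodes of $I$ are hit independently with probability $z$. Its purity is $(1-z)^M$.

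Every complex $\zeta$ satisfies
$$|1+\zeta|^\alpha\le1+\alpha\operatorname{Re}\zeta+6|\zeta|^\alpha .$$
For $|\zeta|\le1$ this follows from concavity of $y\mapsto y^{\alpha/2}$. For $|\zeta|\ge1$, use $|1+\zeta|^\alpha\le4|\zeta|^\alpha$ and $\alpha\operatorname{Re}\zeta\ge-2|\zeta|^\alpha$. Since $\mathbb E_\emptyset L_i=1$, Lemma 5.1(b) with $p=\alpha$ and (G2) give
$$\|Q_z\|_1\le\prod_{i\in I}\big(1+6|z|^\alpha\,\mathbb E_\emptyset|L_i-1|^\alpha\big)^{1/\alpha}\le\exp(CM|z|^\alpha).\tag{4}$$

*The two pools.* Put $h=\log(1/\epsilon)/M$, $\ell=7/\epsilon$ and $D=\lfloor c_1M^{1/(1+\beta)}\rfloor$, where $c_1$ is a small constant chosen below. Let
$$\mathcal Y=\{0,1\}\cup\{\ell j^2:1\le j\le D\},\qquad \omega_y=\prod_{y'\in\mathcal Y\setminus\{y\}}(y-y')^{-1},\qquad v_y=\omega_y/\omega_0 .$$
Since $D^2\le M^{2/3}$, we have $hy\le1$ on $\mathcal Y$ for large $k$.

The $\omega_y$ are divided-difference weights, so $\sum_yv_y=0$. Also $|\omega_0|^{-1}=\ell^D(D!)^2$, $v_0=1$ and $v_1<0$. The identity $\prod_{l\le D,\,l\ne j}|j^2-l^2|=(D-j)!\,(D+j)!/(2j^2)$ gives
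$$|v_{\ell j^2}|=\frac{2(D!)^2}{(\ell j^2-1)(D-j)!\,(D+j)!}\le\frac4{\ell j^2}.$$
These terms sum to at most $7/\ell=\epsilon$. So the positive and negative parts of $v$ have a common mass in $[1,1+\epsilon]$.

Normalize each part and use it to mix the pools $Q_{hy}$. The positive part puts mass at least $1-\epsilon$ on $y=0$, so its pool has purity at least $1-\epsilon$. The negative part is supported on $y\ge1$, so its pool has purity at most $(1-h)^M\le\epsilon$.

*Their distance.* The $L^1$ distance between the two pools is at most $\|\sum_yv_yQ_{hy}\|_1$. By the residue theorem,
$$\sum_yv_yQ_{hy}=\frac1{2\pi\mathrm i\,\omega_0}\oint_{|\zeta|=2\ell D^2}\frac{Q_{h\zeta}}{\prod_{y\in\mathcal Y}(\zeta-y)}\,d\zeta .$$
On the contour, $|\zeta-1|\ge1$ and $|\zeta-\ell j^2|\ge\ell D^2$. Together with (4), this bounds the distance by
$$(D!/D^D)^2\exp\big(CM^{1-\alpha}D^{2\alpha}\big),$$
where $C$ does not depend on $c_1$.

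Since $(2\alpha-1)/(1+\beta)=\alpha-1$, the exponential factor is at most $2^D$ when $c_1$ is small enough. Also $D!/D^D\le2^{1-D}$. The distance is therefore at most $2^{2-D}$, and $D\ge ck^{1-2\eta/3}$. ∎

### A.7 Proof of Theorem 4.2

For the lower bound, apply Theorem 4.1 to a model whose $k$ is close to $\bar k$. For the upper bound, we first fit a model and then use its estimator.

*Low moments determine the mechanisms.* Fix $i\in J$ and write $z=x_{\mathrm{pa}(i)}$. Let $\mathbf h=(\mathrm{He}_1,\dots,\mathrm{He}_4)$ be the Hermite polynomials. Let $v_\theta(z)$ be the conditional mean of $\mathbf h(U_i)$ under a hit with parameter $\theta$. It is polynomial in $(\theta,z)$. Without a hit, the conditional mean is zero. For $\theta,\theta'\in\Theta$, put
$$G_{\theta,\theta'}(z)=|v_\theta|^2|v_{\theta'}|^2-\langle v_\theta,v_{\theta'}\rangle^2\ge0 .$$

If $\theta\ne\theta'$, the reference mechanism and these two mechanisms are three distinct Gaussians for almost every $z$. By (F2), $v_\theta$ and $v_{\theta'}$ are then linearly independent, so $G_{\theta,\theta'}\not\equiv0$. Applying (F4) to its largest coefficient gives, for a constant $q\ge1$ and all $T$,
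$$\mathbb E_TG_{\theta,\theta'}\ge c\,|\theta-\theta'|^q .$$

Now take pools $(\mathcal M,\pi)$ and $(\mathcal M',\pi')$ from models in $\mathfrak M$, with parameters $\theta=\theta_i$ and $\theta'=\theta_i'$ at node $i$. Consider
$$\Psi=\big\langle|v_{\theta'}|^2v_\theta-\langle v_\theta,v_{\theta'}\rangle v_{\theta'},\ \mathbf h(U_i)\big\rangle .$$
This is a polynomial in $X_{F_i}$ of degree at most $16$ with bounded coefficients. Its mean is zero in the second pool and $\sum_{T\ni i}\pi_T\mathbb E_TG_{\theta,\theta'}$ in the first.

Suppose that, for every $i\in J$, the moments of $X_{F_i}$ of degree at most $16$ agree within $2\delta$ in the two pools. It follows that
$$\pi(\{T:i\in T\})\,|\theta_i-\theta_i'|\le C\delta^{1/q}.$$
Let $p_T'$ be the densities of $\mathcal M'$. The chain rule for KL divergence and Pinsker's inequality give $\|p_T-p_T'\|_1\le C\sum_{i\in T}|\theta_i-\theta_i'|$. Therefore
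$$\sum_T\pi_T\|p_T-p'_T\|_1\le C|J|\,\delta^{1/q}.\tag{5}$$

*The estimator.* By Chebyshev's inequality, $C|J|/\delta^2$ samples estimate all these moments within $\delta$ with probability at least $0.9$. Choose any $(\mathcal M',\pi')$ with $\mathcal M'\in\mathfrak M$ that matches the estimates within $\delta$. The true pair is one such choice.

Let $g'$ be given by Lemma 5.4 for $\mathcal M'$, with $\bar k$ in place of $k$. By (5), its mean under the true pool differs from $\pi_\emptyset$ by at most
$$\epsilon/2+C|J|\,\delta^{1/q}\exp(\bar k^{1+3\eta}).$$
This is at most $3\epsilon/4$ for $\delta=\exp(-C\bar k^{1+3\eta})$. Averaging $g'$ over fresh samples then gives error at most $\epsilon$ with total probability at least $2/3$. The procedure uses $\exp(C\bar k^{1+3\eta})$ samples, and $\eta$ is arbitrary. ∎
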